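# On the uniqueness and stability of the ideal joint hypothesis under rotation of the target domain

Claude

*Autonomous unpublished manuscript*

**Abstract**
The adaptability term λ of domain adaptation can be defined as the value of a Wasserstein barycenter problem, whose minimizer is the ideal joint hypothesis. Guarantees for this minimizer require regular measures, which excludes samples and most data lying on curves. A familiar experiment plots λ against the angle by which a planar target domain is rotated. We ask what this curve says about the minimizer. For two arbitrary planar measures with finite second moments, we prove that the jump of its slope at any angle equals the diameter of the set of optimal transport plans in Zolotarev's metric. The plan and the hypothesis are therefore unique for all but countably many rotations. For almost every rotation they are also Hölder stable in both measures, with an optimal exponent in Zolotarev's metric. Examples show that uniqueness under generic rotations fails in three dimensions, and fails in the plane when three domains share one hypothesis.

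**Keywords** Domain adaptation · Optimal transport · Wasserstein barycenter · Quantitative stability

## 1 Introduction

Generalization bounds in domain adaptation (DA) contain a term λ, the error of the hypothesis that best fits a source and a target together (Ben-David et al. 2010). Redko et al. (2019) treat labeling functions as probability measures and measure errors with the Wasserstein distance, so that this ideal joint hypothesis $h^*$ becomes a barycenter. Their analysis rests on its uniqueness, which they obtain from absolute continuity, and on its distance to the empirical version $\hat h^*$. In their Moons experiment, they rotate a planar target and plot the estimated λ against the angle. This raises a question: can the uniqueness and stability of $h^*$ be read from such a curve, with no assumption on the domains?

Known answers to uniqueness and stability questions restrict the measures. A quadratic transport plan is unique when one marginal vanishes on small sets (Brenier 1991; McCann 1995), and in some singular cases, such as suitable measures on strictly convex boundaries (Gangbo and McCann 2000). Uniqueness for generic costs is also known, but relies on an infinite-dimensional family of perturbations (see McCann and Rifford 2016).

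Hölder stability of transport maps has been proved under various conditions on a source density (Delalande and Mérigot 2023; Letrouit and Mérigot 2024; OpenAI 2026; Wang and Wang 2026), and can fail without such conditions (Letrouit 2025). Carlier et al. (2024) prove stability of barycenters when some of the inputs are regular. Closest to our stability results, Ford (2026) treats plans under perturbation of both marginals, assuming a regularity condition on one of them. Rotations appear in the work of Bhattacharjee et al. (2026), who align two planar sets of $n$ points by means of a convex polygon that is a special case of our set $K$ below. We need estimates that do not depend on $n$, so that they extend to arbitrary measures.

In this paper, we answer the question for every pair of planar measures with finite second moments. We make three contributions: (1) an exact formula for the size of the set of optimal plans, which gives uniqueness outside a countable set of angles; (2) stability inequalities with explicit constants, valid at almost every angle, and at every angle if one measure is rotation invariant; (3) examples showing that the exponent, the dimension and the number of domains cannot be improved. To our knowledge, (1) and (2) are the first results of their kind that assume no regularity of either measure. They concern plans and barycenters, since transport maps need not exist in this generality.

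Section 2 fixes the setting. Section 3 proves the comparison inequality on which our positive results rest, and Sect. 4 derives uniqueness and stability from it. Section 5 contains the examples, and Sect. 6 lists open questions.

## 2 Preliminary knowledge

### 2.1 Domain adaptation

Following Redko et al. (2019), we regard hypotheses and labeling functions as probability measures with finite second moments. Each source $S_j$ enters the multi-source bound through

$$\lambda_j=\min_h\; W_2^2(h,f_{S_j})+W_2^2(h,f_T).$$

One may also require a single $h$ to serve all domains, and minimize $\sum_j\alpha_jW_2^2(h,f_{S_j})+W_2^2(h,f_T)$. We call this the *pooled* problem and return to it in Sect. 5.2. Until then we fix one source $f_S$ and work in $\mathbb R^2$.

**Definition 1** Let $R_\theta$ be the rotation by $\theta$, and let $f_T^\theta$ be the image of $f_T$ under $R_\theta$. The *adaptability curve* is

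$$\lambda(\theta)=\min_h J_\theta(h),\qquad J_\theta(h)=W_2^2(h,f_S)+W_2^2(h,f_T^\theta).$$

A minimizer of $J_\theta$ is an *ideal joint hypothesis at* $\theta$.

We write $\mathcal Q$ for the set of planar probability measures with second moment at most 1. A common dilation brings any pair $f_S,f_T$ into $\mathcal Q$.

### 2.2 Optimal transport and Zolotarev distance

Let $\Pi$ be the set of couplings $\gamma$ of $x\sim f_T$ and $y\sim f_S$. With $x\wedge y=x_1y_2-x_2y_1$, put

$$C(\gamma)=\int x\cdot y\,d\gamma,\qquad L(\gamma)=\int x\wedge y\,d\gamma,$$

$$H(\theta)=\max_{\gamma\in\Pi}\int R_\theta x\cdot y\,d\gamma=\max_{\gamma\in\Pi}\big(C(\gamma)\cos\theta+L(\gamma)\sin\theta\big).$$

The *gap* of $\gamma$ is $\Delta_\theta(\gamma)=H(\theta)-\int R_\theta x\cdot y\,d\gamma$. We call $\gamma$ *$\theta$-optimal* if its gap is zero. After rotating $x$, these are exactly the optimal plans between $f_T^\theta$ and $f_S$.

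The function $H$ is the support function of the compact convex set $K=\{(C(\gamma),L(\gamma)):\gamma\in\Pi\}$. We use the following standard facts (Schneider 2014).

- The derivatives $H'(0+)$ and $H'(0-)$ are the largest and smallest values of $L$ on 0-optimal couplings.
- The distribution $\kappa=H+H''$ is a nonnegative measure on the circle. Its mass is $\int H\,d\theta$, which is at most $2\pi$ if $f_S,f_T\in\mathcal Q$.
- If $I$ is a closed arc shorter than $\pi$, the points of $K$ that maximize some direction in $I$ form a boundary arc of length $\kappa(I)$.

We compare measures on $\mathbb R^4$ with the second-order Zolotarev distance

$$Z(\gamma,\gamma')=\sup\Big\{\int F\,d(\gamma-\gamma'):F\text{ smooth},\ \nabla F(0)=0,\ \|\nabla^2F\|\le1\Big\},$$

where $\|\cdot\|$ is the operator norm. The function $x\wedge y$ is admissible, so $|L(\gamma)-L(\gamma')|\le Z(\gamma,\gamma')$. Every admissible $F$ satisfies

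$$|F(p)-F(p')|\le\tfrac12(|p|+|p'|)\,|p-p'|,\tag{1}$$

so $Z$ is continuous with respect to $W_2$. In the other direction, we have the following result.

**Theorem 1** (Bołbotowski and Bouchitté 2025, Theorem 3.1) *If $\gamma$ and $\gamma'$ have finite second moments and the same mean, then $W_2^2(\gamma,\gamma')\le4Z(\gamma,\gamma')$.*

## 3 Ideal joint hypothesis under a small rotation

We first recall how hypotheses correspond to couplings. Let $h_\theta(\gamma)$ be the law of $(R_\theta x+y)/2$ under $\gamma$, and let $M$ be the average of the second moments of $f_S$ and $f_T$.

**Lemma 1** *We have $\lambda(\theta)=M-H(\theta)$. Moreover:*

1. *for every $h$ there is $\gamma\in\Pi$ with $\Delta_\theta(\gamma)+2W_2^2(h,h_\theta(\gamma))\le J_\theta(h)-\lambda(\theta)$;*
2. *$h_\theta$ is a bijection from the $\theta$-optimal couplings to the ideal joint hypotheses at $\theta$;*
3. *$W_2^2(h_\theta(\gamma),h_\theta(\gamma'))\le2Z(\gamma,\gamma')$ for all $\gamma,\gamma'\in\Pi$.*

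*Proof* We may take $\theta=0$. Glue optimal plans from $z\sim h$ to $x\sim f_T$ and to $y\sim f_S$, and let $\gamma$ be the law of $(x,y)$. The identity

$$|x-z|^2+|y-z|^2=\tfrac12|x-y|^2+2\big|z-\tfrac{x+y}2\big|^2$$

gives $J_0(h)\ge M-H(0)+\Delta_0(\gamma)+2W_2^2(h,h_0(\gamma))$. It also gives $J_0(h_0(\gamma))\le M-H(0)+\Delta_0(\gamma)$ for every $\gamma$. This proves the formula for λ, item 1, and surjectivity in item 2.

Any two optimal plans are supported on a common monotone set, namely the support of their average. On a monotone set, $(x,y)\mapsto x+y$ has a Lipschitz inverse, which proves injectivity. Item 3 follows from Theorem 1, because the midpoint map is $2^{-1/2}$-Lipschitz. □

Our main tool compares a coupling with one that is optimal after a small rotation. It bounds their whole distance in terms of the gap and the single statistic $L$.

**Theorem 2** *Let $f_S,f_T\in\mathcal Q$, $0<t\le1$ and $\gamma_1,\gamma_2\in\Pi$. There is a maximizer $\rho$ of $C+tL$ on $\Pi$ such that, for both $\gamma\in\{\gamma_1,\gamma_2\}$, the number*

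$$m=m(\gamma)=L(\rho)-L(\gamma)+\frac{4\Delta_0(\gamma)}t$$

*is nonnegative and*

$$Z(\rho,\gamma)\le\sqrt{1+t^2}\;m+21\sqrt{tm}.\tag{2}$$

The proof writes $\rho-\gamma$ as a union of closed polygons and shows that their winding number is almost nonnegative. Using the winding number as a height function is an idea from tilings and planar flows (Thurston 1990; Khuller et al. 1993). A different reduction of planar transport to one scalar function appears in Shen and Zheng (2010). We draw the polygons in the coordinate $x+y$ of Minty (1962), which McCann et al. (2012) used for transport plans.

*Proof* Put

$$V=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad A=I+tV,\qquad a=\sqrt{1+t^2},\qquad\delta=\Delta_0(\gamma).$$

Then $x\cdot Ay=x\cdot y+t\,x\wedge y$, the matrix $A/a$ is orthogonal, and $v\cdot Av=|v|^2$. For any maximizer $\rho$,

$$0\le D:=\int x\cdot Ay\,d(\rho-\gamma)\le\delta+t\big(L(\rho)-L(\gamma)\big)\le tm.\tag{3}$$

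In Steps 1–5, we assume that $f_T$ and $f_S$ are uniform on points $x_1,\dots,x_n$ and $y_1,\dots,y_n$, and that $\gamma$ is a permutation coupling. We also assume two conditions that hold for almost all positions of the points:

- a single permutation $\tau$ maximizes $\sum_ix_i\cdot Ay_{\tau(i)}$;
- no two of the vectors $x_i-x_j$, $y_i-y_j$ ($i<j$) are linearly dependent.

In particular, $\rho$ is unique. Number the points so that $\gamma$ has atoms $p_i=(x_i,y_i)$, and write $q_i=(x_i,y_{\tau(i)})$ for the atoms of $\rho$.

*Step 1: the polygons.* For each $i$ with $\tau(i)\ne i$, draw oriented segments in $\mathbb R^4$ from $p_i$ to $q_i$ and from $q_i$ to $p_{\tau(i)}$. Only $y$ moves along the first, and only $x$ moves along the second. These edges form a union $\Gamma$ of closed polygons. All line integrals below carry the factor $1/n$. For smooth $F$,

$$\int F\,d(\rho-\gamma)=\int_\Gamma\nabla_yF\cdot dy.\tag{4}$$

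Let $\bar\Gamma$ be the image of $\Gamma$ under $z=x+y$. Let $u(z)$ be $1/n$ times its winding number about $z$, and put $u_-=\max(-u,0)$. By general position, two different projected edges meet in at most one point. Hence $u$ increases by exactly $1/n$ when an edge is crossed from right to left away from such points.

*Step 2: a surface through the atoms of $\rho$.* Strict complementary slackness for the assignment problem gives numbers $b_j$ such that $\max_j(x_i\cdot Ay_j-b_j)$ is attained only at $j=\tau(i)$. Mollifying $x\mapsto\max_j(x\cdot Ay_j-b_j)$ yields a smooth convex $\varphi$ with $\nabla\varphi(x_i)=Ay_{\tau(i)}$.

The map $x\mapsto Ax+\nabla\varphi(x)$ is smooth and strongly monotone, so it is a diffeomorphism of $\mathbb R^2$. Thus there is a smooth map $G(z)=(X(z),Y(z))$ with

$$X+Y=z,\qquad AY=\nabla\varphi(X).$$

Its image contains every $q_i$. By convexity, any two points of this image satisfy

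$$(X-X')\cdot A(Y-Y')\ge0.\tag{5}$$

Substituting $Y=z-X$ or $X=z-Y$ in (5) shows that $X$ and $Y$ are $a$-Lipschitz.

For a matrix $Q$, let $\omega_Q=\sum_{k,l}Q_{kl}\,dx^k\wedge dy^l$, where superscripts denote coordinates. Its pullback by $G$ has density $\langle Q,B\rangle_F$, with $B=DX\,V\,DY^\top$. Write $S=\nabla^2\varphi(X)\succeq0$. We have

$$DX=(A+S)^{-1}A,\qquad DY=A^{-1}S\,DX,\qquad DX\,V\,DX^\top=\det(DX)\,V.$$

Therefore $B=\beta\,VSA$, where $\beta=1/\det(A+S)>0$. Put $w=\beta\operatorname{tr}S\ge0$. Then

$$\langle V,B\rangle_F=w,\qquad|\langle Q,B\rangle_F|\le a\|Q\|\,w,\qquad\operatorname{curl}X=\operatorname{tr}B=-tw.\tag{6}$$

The inequality holds because $B$ has nuclear norm $aw$. For the last identity, $DY=I-DX$ gives $\operatorname{tr}B=\operatorname{tr}(DX\,V)=\operatorname{curl}X$, while $AV=V-tI$ gives $\operatorname{tr}B=-tw$.

*Step 3: moving the polygons onto the surface.* At a point $(x,y)$ of $\Gamma$, put $e=X(z)-x$, so that $G(z)=(x+e,y-e)$. Define

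$$\mathcal E=\int_\Gamma|e|\,|dz|,\qquad g(x,y)=\varphi(x)+\varphi^*(Ay)-x\cdot Ay.$$

Adding the inequalities $\varphi(x)\ge\varphi(X)+(x-X)\cdot AY$ and $\varphi^*(Ay)\ge X\cdot Ay-\varphi(X)$ gives $g\ge e\cdot Ae=|e|^2$. The function $g$ vanishes at every $q_i$, is convex along every edge, and satisfies $\frac1n\sum_ig(p_i)=D$. On an edge with endpoint $p_i$, at a fraction $s$ of the way from the other endpoint, we thus have $|e|\le\sqrt{s\,g(p_i)}$. Consequently,

$$\mathcal E\le\frac2{3n}\sum_i\sqrt{g(p_i)}\,\big(|y_i-y_{\tau(i)}|+|x_i-x_{\tau^{-1}(i)}|\big)\le\frac83\sqrt{tm},\tag{7}$$

by the Cauchy–Schwarz inequality, the moment bounds and (3).

Let $F$ be admissible for $Z$. The exterior derivative of $\nabla_yF\cdot dy$ is $\omega_Q$, where $Q=\nabla_x\nabla_yF$ has norm at most 1. Consider the homotopy $(x_r,y_r)=(x+re,y-re)$, $0\le r\le1$, from $\Gamma$ to $G(\bar\Gamma)$. With dots denoting derivatives along an edge, the pullback of $\omega_Q$ by this homotopy is bounded by

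$$|e|\,(|\dot x_r|+|\dot y_r|)\le|e|\,(1-r+2ar)\,|\dot z|.$$

Its integral is at most $(\frac12+a)\mathcal E\le2\mathcal E$. Combining (4), Stokes' theorem on the homotopy and Green's formula for $\bar\Gamma$, we obtain

$$\Big|\int F\,d(\rho-\gamma)-\int u\,\langle Q\circ G,B\rangle_F\,dz\Big|\le2\mathcal E.\tag{8}$$

*Step 4: the winding number is almost nonnegative.* We claim that

$$\int u_-w\,dz\le\mathcal E+\frac{2\delta}t.\tag{9}$$

Let $\varphi_0$ be a finite convex Kantorovich potential for the unrotated problem. Thus $g_0(x,y)=\varphi_0(x)+\varphi_0^*(y)-x\cdot y$ is nonnegative, and $\frac1n\sum_ig_0(p_i)=\delta$. Introduce the Moreau envelopes

$$\Theta(z)=\min_y\Big(\varphi_0^*(y)+\tfrac12|z-y|^2\Big),\qquad\tilde\Theta(z)=\min_x\Big(\varphi_0(x)+\tfrac12|z-x|^2\Big).$$

They are the convex conjugates of $\varphi_0+\frac12|\cdot|^2$ and $\varphi_0^*+\frac12|\cdot|^2$. Both are $C^1$, and $P=\nabla\Theta$ satisfies $\nabla\tilde\Theta(z)=z-P(z)$.

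Let $\Gamma^-$ consist of the pieces of $\bar\Gamma$ that have $u\le0$ on their left. By Step 1, it is a union of closed polygons whose normalized winding number is $\min(u,0)$. Green's formula, (6) and the fact that $P$ is a gradient give

$$t\int u_-w\,dz=\int_{\Gamma^-}(X-P)\cdot dz\le\int_\Gamma(e\cdot dz)_++\int_\Gamma\big((x-P)\cdot dz\big)_+.\tag{10}$$

To bound the first term, apply (5) to $G(z)$ and $q_i$.

- On the edge entering $q_i$, it reads $e\cdot A(y-y_{\tau(i)})\ge|e|^2$. Hence $e\cdot A\dot z\le0$.
- On the edge leaving $q_i$, it reads $(x-x_i)\cdot Ae\le-|e|^2$. Hence $\dot z\cdot Ae\le0$.

In both cases $e\cdot\dot z\le t|e||\dot z|$, so the first term is at most $t\mathcal E$.

To bound the second term, consider the convex functions

$$k_i(z)=\Theta(z)+\varphi_0(x_i)+\tfrac12|x_i|^2-x_i\cdot z,$$

$$\tilde k_i(z)=\tilde\Theta(z)+\varphi_0^*(y_i)+\tfrac12|y_i|^2-y_i\cdot z.$$

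They are nonnegative by Fenchel's inequality. Using $y_i$ and $x_i$ in the two minima shows that both are at most $g_0(p_i)$ at $z=x_i+y_i$. The form $(x-P)\cdot dz$ equals $-dk_i$ on the edge leaving $p_i$, and equals $d\tilde k_i$ on the edge entering $p_i$.

Along a segment, the total decrease of a nonnegative convex function is at most its initial value, and its total increase is at most its final value. Each of these two edges therefore contributes at most $g_0(p_i)/n$. The second term in (10) is at most $2\delta$, which proves (9).

*Step 5: conclusion for finite sets.* Taking $F=x\wedge y$ in (8) gives $\int uw\le L(\rho)-L(\gamma)+2\mathcal E$. By (9),

$$\int|u|\,w=\int uw+2\int u_-w\le m+4\mathcal E.$$

For a general admissible $F$, (6) and (8) now give $Z(\rho,\gamma)\le am+(4a+2)\mathcal E$. Inequality (2) follows from (7), since $\frac83(4\sqrt2+2)<21$.

*Step 6: arbitrary measures.* Approximate $\gamma_1$ and $\gamma_2$ in $W_2$ by uniform measures on $n$ atoms, with repetitions allowed. The distances between their corresponding marginals tend to zero. Move the coordinates of the second approximation along optimal matchings to those of the first. We obtain two permutation couplings with common marginals that converge to $\gamma_1$ and $\gamma_2$. A vanishing perturbation of the points ensures general position, and a dilation with ratio tending to 1 puts the marginals in $\mathcal Q$.

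Steps 1–5 apply to both couplings with the same $\rho_n$. The marginals of $\rho_n$ converge in $W_2$, so a subsequence converges in $W_2$ to some $\rho\in\Pi$. The quantities $C$, $L$, $Z$ and the optimal values are continuous under this convergence. Hence $\rho$ maximizes $C+tL$, and (2) passes to the limit. □

## 4 Analysis of the adaptability curve

### 4.1 Uniqueness

**Theorem 3** *For all planar $f_S,f_T$ with finite second moments and every $\theta$,*

$$\max\big\{Z(\gamma,\gamma'):\gamma,\gamma'\text{ are }\theta\text{-optimal}\big\}=\lambda'(\theta-)-\lambda'(\theta+).$$

*In particular, the optimal plan and the ideal joint hypothesis at $\theta$ are unique if and only if λ is differentiable at $\theta$. This is the case for all but countably many $\theta$.*

*Proof* By rotation and dilation, we may assume that $\theta=0$ and $f_S,f_T\in\mathcal Q$. Let $L^+$ and $L^-$ be the largest and smallest values of $L$ on 0-optimal couplings. By Lemma 1, the right-hand side equals $L^+-L^-$. Two couplings attaining these values are at distance at least $L^+-L^-$.

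Conversely, let $\gamma,\gamma'$ be 0-optimal, and let $\rho_t$ be given by Theorem 2. As $t\to0$, every limit point of $(C(\rho_t),L(\rho_t))$ maximizes the first coordinate on $K$. Hence $\limsup L(\rho_t)\le L^+$, and (2) with the triangle inequality gives

$$Z(\gamma,\gamma')\le2L^+-L(\gamma)-L(\gamma').$$

Reflecting both measures in a coordinate axis preserves $C$ and $Z$ and changes the sign of $L$. So we also have

$$Z(\gamma,\gamma')\le L(\gamma)+L(\gamma')-2L^-.$$

Averaging the two bounds proves the formula. The statement on hypotheses follows from Lemma 1. The exceptional angles are the atoms of the finite measure $\kappa$, so they are countable. □

A corner of the curve clearly signals two different minimizers. The theorem says that every failure of uniqueness is visible in this way, although rotations form only a one-parameter family. By Lemma 1, any two ideal joint hypotheses have $W_2^2$ at most twice the jump of the slope. With $N$ sources, the minimizers defining $\lambda_1,\dots,\lambda_N$ are all unique outside one countable set of target angles.

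### 4.2 Stability and finite-sample inequalities

For $f_S,f_T\in\mathcal Q$, define the *condition number*

$$\Lambda(\theta)=\max\Big\{1,\ \sup_{0<t\le1}\frac{\kappa([\theta-t,\theta+t])}{2t}\Big\}.$$

Since $\kappa=M-\lambda-\lambda''$, it is determined by the adaptability curve and the second moments. By the one-dimensional Hardy–Littlewood inequality, the supremum exceeds $s$ on a set of length at most $2/s$ times the mass of $\kappa$. For a uniformly distributed angle, this gives

$$\mathbb P\big(\Lambda(\theta)>s\big)\le\frac2s\quad(s\ge1),\qquad\mathbb E\sqrt{\Lambda(\theta)}\le2\sqrt2.\tag{11}$$

If $\Lambda(\theta)<\infty$, then $\kappa$ has no atom at $\theta$. We then write $\gamma_\theta^*$ and $h_\theta^*$ for the unique optimal coupling and ideal joint hypothesis.

**Theorem 4** *Let $f_S,f_T\in\mathcal Q$ and $\Lambda(\theta)<\infty$. Every $\gamma\in\Pi$ satisfies*

$$Z(\gamma,\gamma_\theta^*)\le77\sqrt{\Lambda(\theta)\,\Delta_\theta(\gamma)}.$$

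*Every hypothesis $h$ with excess joint error $\eta=J_\theta(h)-\lambda(\theta)$ satisfies*

$$W_2^2(h,h_\theta^*)\le\eta+308\sqrt{\Lambda(\theta)\,\eta}.$$

*Proof* Take $\theta=0$, and write $\Lambda=\Lambda(0)$ and $\delta=\Delta_0(\gamma)\le2$. By Theorem 3, we may assume $\delta>0$. Put $t=\sqrt{\delta/(2\Lambda)}\le1$.

Apply Theorem 2 to $\gamma$ and $\gamma_0^*$, once directly and once after reflection. We get maximizers $\rho_\pm$ of $C\pm tL$ such that

$$Z(\gamma,\gamma_0^*)\le\sqrt2\,m_\pm+21\sqrt{2tm_\pm},$$

where

$$m_\pm=\pm\big(2L(\rho_\pm)-L(\gamma)-L(\gamma_0^*)\big)+\frac{4\delta}t.$$

The couplings $\rho_\pm$ are optimal at the angles $\pm\arctan t\in[-t,t]$. Their images in $K$ are thus within distance $\kappa([-t,t])$ of each other, and

$$\min(m_+,m_-)\le L(\rho_+)-L(\rho_-)+\frac{4\delta}t\le2\Lambda t+\frac{4\delta}t=5\sqrt{2\Lambda\delta}.$$

It follows that $Z(\gamma,\gamma_0^*)\le10\sqrt{\Lambda\delta}+21\sqrt{10\delta}\le77\sqrt{\Lambda\delta}$.

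For the second claim, choose $\gamma$ as in item 1 of Lemma 1. By item 3,

$$W_2^2(h,h_0^*)\le2W_2^2(h,h_0(\gamma))+4Z(\gamma,\gamma_0^*)\le\eta+308\sqrt{\Lambda\eta}.\qquad\square$$

We can now perturb both domains.

**Theorem 5** *Let $f_S,f_T,\hat f_S,\hat f_T\in\mathcal Q$, and put*

$$\varepsilon=W_2(f_S,\hat f_S)+W_2(f_T,\hat f_T).$$

*Suppose that the condition number $\Lambda(\theta)$ of the pair $f_S,f_T$ is finite. Then every $\theta$-optimal coupling $\hat\gamma$ and every ideal joint hypothesis $\hat h^*$ at $\theta$ of the perturbed pair satisfy*

$$Z(\hat\gamma,\gamma_\theta^*)\le112\sqrt{\Lambda(\theta)\,\varepsilon},\qquad W_2^2(\hat h^*,h_\theta^*)\le262\sqrt{\Lambda(\theta)\,\varepsilon}.$$

*If all four measures are supported in the unit disc, $W_1$ may replace $W_2$ in the definition of $\varepsilon$.*

*Proof* Take $\theta=0$, and note that $\varepsilon\le4$. Glue $(\hat x,\hat y)\sim\hat\gamma$ to $x\sim f_T$ and $y\sim f_S$ along the optimal plans that define $\varepsilon$. Let $\gamma$ be the law of $(x,y)$. Under either definition of $\varepsilon$,

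$$|C(\gamma)-C(\hat\gamma)|\le\mathbb E\big[|x-\hat x||y|+|\hat x||y-\hat y|\big]\le\varepsilon.$$

The same construction, started from $\gamma_0^*$, shows that $H(0)\le C(\hat\gamma)+\varepsilon$. Hence $\Delta_0(\gamma)\le2\varepsilon$, and Theorem 4 gives $Z(\gamma,\gamma_0^*)\le109\sqrt{\Lambda\varepsilon}$. By (1), $Z(\gamma,\hat\gamma)\le\sqrt2\,\varepsilon\le3\sqrt\varepsilon$. This proves the first inequality.

For the second, choose $\hat\gamma$ with $\hat h^*=h_0(\hat\gamma)$. The distance between the midpoints $(x+y)/2$ and $(\hat x+\hat y)/2$ has root mean square at most $\varepsilon/2$ in the $W_2$ case. In the $W_1$ case, it has mean at most $\varepsilon/2$ and is bounded by 2. In both cases,

$$W_2^2(\hat h^*,h_0(\gamma))\le\varepsilon\le2\sqrt\varepsilon.$$

Lemma 1 gives $W_2^2(h_0(\gamma),h_0^*)\le218\sqrt{\Lambda\varepsilon}$. We conclude with the triangle inequality, as $(\sqrt2+\sqrt{218})^2<262$. □

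The exceptional angles do not depend on the perturbation, which may be chosen after the angle is known. We record two consequences.

**Rotation-invariant measures** If $f_S$ or $f_T$ is rotation invariant, then $H$ is constant and $\Lambda\equiv1$. A rotation-invariant planar measure, however singular, therefore has a unique optimal plan to every other measure, provided both have finite second moments. On $\mathcal Q$, Theorems 4 and 5 then hold with universal constants.

**Empirical measures** Suppose that $f_S,f_T$ are supported in the unit disc and that each is observed through $n\ge2$ independent draws. Every distribution $f$ on the disc satisfies $\mathbb E\,W_1(f,\hat f)\le c\sqrt{\log n/n}$ with a universal constant $c$ (Bobkov and Ledoux 2021). Theorem 5 and Jensen's inequality give, for a universal $c'$,

$$\mathbb E\,W_2^2(\hat h^*,h_\theta^*)\le c'\sqrt{\Lambda(\theta)}\,\Big(\frac{\log n}n\Big)^{1/4}.$$

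By (11), averaging over the angle makes this bound independent of the two domains. For one source and one target in the plane, it controls the distance that appears in Theorem 3 of Redko et al. (2019), without the entropic regularization or log-concavity of their Theorem 5.

## 5 Examples

### 5.1 Optimality of the exponent

By (11), the Zolotarev bound of Theorem 5 is $O(\sqrt\varepsilon)$ on average over the angle. This order is attained.

**Proposition 1** *For arbitrarily small $\varepsilon$, there are measures as in Theorem 5 whose optimal couplings satisfy*

$$\frac1{2\pi}\int_0^{2\pi}Z(\hat\gamma_\theta,\gamma_\theta^*)\,d\theta\ge\frac{\sqrt\varepsilon}{18}.$$

*Proof* Let $n\ge4$ be even and $\varepsilon=1/(2n^2)$. Let $f_T=\hat f_T$ be uniform on the $n$ points of the unit circle with arguments $(4k+1)\pi/(2n)$. Let $f_S$ be its projection on the horizontal axis. Let $\hat f_S$ be the law of $(y_1,\varepsilon s)$, where $y\sim f_S$ and $s$ is an independent uniform sign. Then $W_2(f_S,\hat f_S)=\varepsilon$. Write $\hat H$ for the support function of the perturbed pair.

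At $\theta=\pi/(2n)$, the rotated polygon is symmetric about the horizontal axis and has no vertex on it. The sign of its ordinate is independent of its abscissa. We may therefore couple the abscissae optimally and take $s$ to be this sign. The mean absolute ordinate is at least the mean squared ordinate, which is $1/2$. So $\hat H-H\ge\varepsilon/2$ at this angle.

At $\theta=0$, the abscissae are the cosines of distinct odd multiples of $\pi/(2n)$ in $(0,\pi)$. For two such multiples $\psi\ne\psi'$,

$$\frac{\sin\psi+\sin\psi'}{|\cos\psi-\cos\psi'|}=\cot\frac{|\psi-\psi'|}2\le n.$$

The ordinate of a vertex is thus an $n$-Lipschitz function $\xi$ of its abscissa. Since $\mathbb E[\xi(y_1)s]=0$, the value of any coupling of the perturbed pair is

$$H(0)+\mathbb E\Big[\varepsilon s\big(\xi(x_1)-\xi(y_1)\big)-\tfrac12(x_1-y_1)^2\Big]\le H(0)+\frac{\varepsilon^2n^2}2=H(0)+\frac\varepsilon4.$$

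The Lipschitz function $\hat H-H$ has period $2\pi/n$, so $\int_0^{2\pi}|\hat H'-H'|\ge n\varepsilon/2$. For almost every $\theta$, the test function $(R_\theta x)\wedge y$ gives $Z(\hat\gamma_\theta,\gamma_\theta^*)\ge|\hat H'(\theta)-H'(\theta)|$. Finally, $n\varepsilon/(4\pi)\ge\sqrt\varepsilon/18$. □

The exponent for hypotheses is also optimal in the $W_1$ form of Theorem 5. For small $r>0$, let $f_T$ have mass $1-r$ at the origin and $r/2$ at each of $\pm(1,0)$. Define $f_S$ in the same way with $\pm(0,1)$. Then $H(\theta)=r|\sin\theta|$ and $\Lambda(r)=1$. Taking $\hat f_T=f_T^{-2r}$ and $\hat f_S=f_S$ gives $\varepsilon\le2r^2$. At $\theta=r$, the nonzero atoms of $h_\theta^*$ lie near $\pm(\frac12,\frac12)$, while those of $\hat h^*$ lie near $\pm(\frac12,-\frac12)$. Hence $W_2^2(\hat h^*,h_\theta^*)\ge r/4\ge\sqrt\varepsilon/6$.

### 5.2 More dimensions or more domains

Consider the pooled problem $\min_h\sum_{i=1}^k\alpha_iW_2^2(h,f_i)$ in $\mathbb R^d$, with positive weights rescaled to sum to 1. Its minimizers are the laws of $\bar x=\sum_i\alpha_ix_i$ under the couplings of $f_1,\dots,f_k$ that maximize $\mathbb E|\bar x|^2$ (Agueh and Carlier 2011; Le Gouic and Loubes 2017).

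For finitely supported measures, different optimal couplings give different minimizers. Indeed, $\bar x$ is injective on the support of their average. If two tuples there had the same mean, exchanging one coordinate in which they differ would produce means $\bar x\pm v$ with $v\neq0$, and would increase the objective.

**Proposition 2** *Let $d,k\ge2$ with $(d,k)\ne(2,2)$, and fix positive weights. There are finitely supported $f_1,\dots,f_k$ on $\mathbb R^d$ whose pooled problem has several minimizers, and continues to have several after each $f_i$ undergoes any sufficiently small rotation.*

*Proof* We treat $(d,k)=(3,2)$ and $(2,3)$. Both arguments remain valid in a larger ambient space, and further domains can be taken to be Dirac masses at the origin.

*Two domains in $\mathbb R^3$.* Let $y_1,\dots,y_{14}$ be the following lattice points, each written as a string of coordinates:

$$000,\ 001,\ 011,\ 111,\ 211,\ 201,\ 202,\ 212,\ 112,\ 102,\ 101,\ 100,\ 110,\ 010.$$

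With indices modulo 14, they form a simple closed path with unit steps. Put $x_i=(y_i+y_{i+1})/2$, and take the uniform measures on the $x_i$ and on the $y_i$.

The lattice points nearest to $x_i$ are $y_i$ and $y_{i+1}$. So exactly two matchings are optimal, namely $x_i\mapsto y_i$ and $x_i\mapsto y_{i+1}$. All others remain strictly worse after small rotations. Summing over the steps in each coordinate direction gives

$$\sum_ix_i(y_{i+1}-y_i)^\top=0.$$

The two matchings therefore have equal cost after any rotations.

*Three domains in $\mathbb R^2$.* Take unit vectors $v_1,v_2,v_3$ at mutual angles close to $120^\circ$. Let $f_i$ be the law of $s_iv_i/\alpha_i$, with $s_i$ uniform on $\{-1,0,1\}$. For $\{i,j,l\}=\{1,2,3\}$, put $b_l=-v_i\cdot v_j$, and let $\Sigma=s_1+s_2+s_3$. Since

$$2s_is_j=\Sigma(\Sigma-2s_l)+s_l^2-s_i^2-s_j^2,$$

the optimal couplings are those that minimize the expectation of $\Psi=\Sigma\sum_lb_l(\Sigma-2s_l)$.

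When every $b_l$ equals $1/2$, we have $\Psi=\Sigma^2/2$. For all nearby values, $\Psi$ therefore vanishes where $\Sigma=0$ and is positive at the other points of $\{-1,0,1\}^3$. The uniform law on the cyclic shifts of $(-1,0,1)$ is thus optimal, and so is the uniform law on the cyclic shifts of $(1,0,-1)$. □

The first example shows why Theorem 3 has content even for finite sets: in general, two matchings can stay tied and optimal on an open set of rotations. Such ties disappear when the atoms move independently. For two measures, compare Tanguy et al. (2025, Sect. 4.3). For more measures an additional argument is needed, because the objective depends only on the pairwise marginals of a coupling.

**Proposition 3** *Fix $d$, the weights and the number of atoms of each $f_i$. For Lebesgue-almost all positions of the atoms, the pooled problem has a unique minimizer for every choice of their masses.*

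*Proof* For a set $\mathcal S$ of index tuples, let $U_{\mathcal S}$ be the space of signed measures on $\mathcal S$ whose one-index marginals vanish. If $U_{\mathcal S}\ne\{0\}$, it contains an element $\sigma_{\mathcal S}$ with a nonzero two-index marginal. Otherwise, multiplication by the indicator that a given index takes a given value would preserve $U_{\mathcal S}$. Applying this to each index in turn would put a Dirac mass in $U_{\mathcal S}$, which is impossible.

It follows that $\int|\bar x|^2\,d\sigma_{\mathcal S}$ is a nonzero polynomial in the positions. Exclude the zeros of these finitely many polynomials. If two different couplings were optimal, the support $\mathcal S$ of their average would have $U_{\mathcal S}\ne\{0\}$. Adding a small multiple of $\sigma_{\mathcal S}$ of the appropriate sign would then improve this average, a contradiction. □

Empirical labeling functions have no density, so an argument based on absolute continuity does not cover $\hat h^*$. Proposition 3 shows that the uniqueness of $\hat h^*$ stated by Redko et al. (2019, Theorem 2) holds almost surely whenever the sample points have a joint density.

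## 6 Conclusions and future perspectives

For a source and a target in the plane, the adaptability curve determines whether the ideal joint hypothesis is unique and bounds its sensitivity to the data. Its corners measure the set of optimal plans exactly, and its curvature provides a condition number that is finite at almost every angle.

Two questions remain open. First, we do not know the best exponent for $W_2(\hat h^*,h_\theta^*)$ after averaging over the angle, since Proposition 1 settles only the Zolotarev distance between plans. Second, Propositions 2 and 3 leave a gap between rigid motions, which do not suffice in general, and independent motions of all atoms, which do. It would be useful to know whether some fixed finite-dimensional family of nonlinear deformations gives generic uniqueness for arbitrary measures in $\mathbb R^3$.
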